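# A CONTRAST FUNCTION FOR BLIND SOURCE SEPARATION WITHOUT MOMENT OR DENSITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A superadditive functional of class II is constructed which is finite and weakly continuous on the set of all distributions. Where it is positive, superadditivity is strict except for Gaussian pairs. It is positive at every atomless distribution, and at any non degenerate one for a suitable value of a tuning constant. The associated contrast can therefore be applied directly to empirical distributions, without prewhitening.

We study its global minimizer for an instantaneous mixture of $K$ independent sources. One source may be Gaussian. The others have distributions in a fixed weakly compact set of non Gaussian distributions on which the functional is positive. From $n\ge CK$ independent observations, a small fraction $\epsilon$ of which is corrupted arbitrarily, the squared error averaged over the outputs is with high probability at most $C[(K/n)\log^3(n/K)+\epsilon\log(1/\epsilon)]$. The constant $C$ depends neither on $K$ nor on the mixing matrix. No moment, density or kurtosis condition is needed. Consistency is also obtained for the separation-deconvolution of non causal autoregressions whose innovations are non Gaussian, have a logarithmic moment and satisfy the same positivity condition.

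## 1. INTRODUCTION

In blind source separation one observes $\mathbf X(t)=\mathbf{AS}(t)$, where $\mathbf A$ is an unknown invertible $K\times K$ matrix and the components of $\mathbf S(t)$ are independent. One looks for a matrix $\mathbf B$ such that $\mathbf Y=\mathbf{BX}$ reproduces the sources up to order and scale. This is possible as soon as no source is constant and at most one is Gaussian [1].

Pham [2] gave a general recipe for doing so. Following Huber [3], a functional $Q\ge0$ of the distribution of a random variable is *of class II* if $Q(aX+b)=|a|Q(X)$. It is *superadditive* if

$$Q^2(X_1+X_2)\ge Q^2(X_1)+Q^2(X_2) \tag{1}$$

for independent $X_1,X_2$. For such a functional, the contrast

$$\mathcal C(\mathbf B)=\sum_{k=1}^K\log Q(Y_k)-\log|\det\mathbf B| \tag{2}$$

is minimized by the separating matrices. It is *discriminating*, that is minimized by these matrices only, if $Q(S_k)>0$ for all $k$ and (1) is strict for non zero multiples of distinct sources [2, Proposition 2.1].

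Since (2) involves only univariate distributions, one may hope that it escapes the curse of dimensionality. But these distributions are unknown, and the estimation problem was left open in [2]. None of the functionals listed there can simply be applied to data from arbitrary sources. The entropy power and the inverse Fisher information vanish at every empirical distribution, the range needs bounded sources, and the fourth moment needs sub-Gaussian ones.

This work provides a functional which is *continuous for weak convergence on all distributions* and still yields a discriminating contrast (Proposition 2.1). Our main result, Proposition 3.1, concerns the minimizer of the empirical version of (2). For sources taken from a fixed compact class, it separates from a number of independent observations proportional to $K$. Its mean squared error per output is of order $K/n$ up to a logarithmic factor, and it tolerates a fraction of outliers which does not decrease with $K$. With a data driven tuning constant, one estimator attains this rate in every model with non constant sources of which at most one is Gaussian (Proposition 3.2).

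Earlier results cover parts of this statement.

- Among marginal contrasts, the log-concave likelihood [4] is consistent under first moments. The Wasserstein contrasts [5, 6] require finite variances and prewhitening, and the finite sample bound in [6] assumes moments of order above four.
- Criteria based on the joint distribution can be consistent without moments [7], or robust [8]. They have been analysed for fixed $K$.
- In high dimension, a polynomial algorithm is known under moments of order above one [9]. A sample size linear in $K$ [10] and robustness to adversarial outliers [11] have each been obtained under higher moment conditions and non zero kurtosis.

To our knowledge, no bound with sample size linear in $K$ was available without moment and kurtosis conditions.

Our results are statistical: they concern global or nearly global minimizers of (2), and no fast minimization algorithm is claimed. Indeed [10] gives evidence that polynomial algorithms need about $K^2$ observations. The error is averaged over the outputs, and we do not claim that the logarithmic factors or the dependence on the fraction of outliers are sharp.

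## 2. A CONTINUOUS SUPERADDITIVE FUNCTIONAL

Throughout, $Z$ is a standard Gaussian variable independent of everything else, and $\Phi$ is its distribution function. Constants are counted as Gaussian.

### 2.1. Definition and properties

Let $\mathcal F$ be the set of absolutely continuous functions $f$ whose derivative can be written

$$f'(y)=\Pr(y\in I)$$

for some random open interval $I$, possibly empty or unbounded. Up to additive constants, these are the averages of Huber's clipping functions. We always use such a version of $f'$. It takes values in $[0,1]$ and has total variation at most 2. The set $\mathcal F$ is preserved by adding a constant and by the following operations:

- rescaling, $f\mapsto f(a\,\cdot)/a$ with $a\ne0$, which replaces $I$ by $I/a$;
- averaging, $f\mapsto \mathrm Ef(\cdot+W)$ when this is finite, which replaces $I$ by $I-W$;
- clipping to $[-M,M]$, which replaces $I$ by $I\cap\{|f|<M\}$.

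Put

$$\mathcal L(f,Y)=\mathrm Ef(Y)^2+\mathrm E[1-f'(Y)]^2,\qquad U(X)=\inf_{f\in\mathcal F}\mathcal L(f,X+Z).$$

Taking $f=0$ shows that $U\le1$. For a fixed $\theta\in(\frac12,1)$, define

$$Q^2(X)=\sup_{h>0}\,h^2\,[U(X/h)-\theta]. \tag{3}$$

Letting $h\to0$ shows that the supremum is non negative.

**Proposition 2.1** *The functional $Q$ has the following properties.*

*(i) It is finite, of class II, and continuous for weak convergence on the set of all distributions.*

*(ii) It is superadditive. If $Q(X_1)$ and $Q(X_2)$ are positive, then (1) is strict unless both variables are Gaussian.*

*(iii) If the largest atom of $X$ has mass $p$ (with $p=0$ if there is none), then $Q(X)>0$ whenever*

$$\theta<\max\{(1-p)^2,\ \tfrac12+2^{-15}(1-p)\}.$$

Thus (2) is discriminating for all atomless sources of which at most one is Gaussian, whatever $\theta$ is. Some restriction on atoms is unavoidable. If a class II functional is weakly continuous at the point mass at 0, there is $\xi>0$ such that $\Pr(X\ne0)\le\xi$ implies $Q(aX)\le1$ for all $a$, and hence $Q(X)=0$.

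The starting point of the construction is Huber's formula $1/J(Y)=\inf_f \mathrm Ef(Y)^2/[\mathrm Ef'(Y)]^2$ for the Fisher information [12]. Restricted classes of functions $f$ have been used before, such as polynomials [13] and monotone functions [14]. Projection onto additive functions is a classical route to superadditivity, and variances of derivatives appear in its refinement [15]. Here the bound on the variation of $f'$ gives continuity, while the variance of $f'$ contained in $\mathcal L$ gives an explicit remainder in (1).

### 2.2. Three lemmas

For $\lambda\ge0$ let

$$U_\lambda(X)=\inf_{f\in\mathcal F}\{\mathcal L(f,X+Z)+\lambda\operatorname{var}f'(X+Z)\},\qquad \Delta(X)=U_1(X)-U(X).$$

These quantities are unchanged when $X$ is translated or changes sign. As an infimum of affine functions, $U_\lambda$ is concave in $\lambda$, so $U_\lambda\ge U+\lambda\Delta$ for $0\le\lambda\le1$. We shall also use

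$$d(X,X')=\sup_y|\Pr(X+Z\le y)-\Pr(X'+Z\le y)|,\qquad \tau^2(W)=\inf_m\mathrm E\min\{1,(W-m)^2\}.$$

**Lemma 2.1** *For $0\le\lambda\le1$ and $0<s\le1$,*

$$|U_\lambda(X)-U_\lambda(X')|\le12\,d(X,X')\log(e/s)+2s .$$

*In particular $U$ and $\Delta$ are weakly continuous.*

*Proof.* Let $Y=X+Z$. Take $f\in\mathcal F$ with $\mathrm Ef(Y)^2<\infty$ and put $\kappa=\mathrm Ef'(Y)$. For $u\in\mathcal F$ write

$$\ell_u=u^2+(1-u')^2+\lambda(u'-\kappa)^2 .$$

Let $f_v$ be $f$ clipped to $[-\sqrt v,\sqrt v]$. Put $T(v)=\Pr[f(Y)^2\ge v]$ and $R(v)=\int_v^\infty T=\mathrm E[f(Y)^2-v]_+$. Where $f^2<v$ we have $\ell_{f_v}=\ell_f$, and elsewhere $\ell_{f_v}\le v+2$. Hence

$$\mathrm E\ell_{f_v}(Y)\le \mathrm E\ell_f(Y)+2T(v)-R(v).$$

Let $V=2\log(e/s)$. We claim that $2T(v)-R(v)\le2s$ for some $v\in(0,V]$. Otherwise $G=R+2s$ satisfies $G\le2$ and, almost everywhere, $G'=-T\le-G/2$ on this interval. This gives $2s\le G(V)\le2e^{-V/2}=2s/e$, a contradiction.

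For such $v$, the total variation of $\ell_{f_v}$ is at most $2V+8\le12\log(e/s)$. Integration by parts then gives

$$U_\lambda(X')\le \mathrm E\ell_{f_v}(X'+Z)\le \mathrm E\ell_f(Y)+2s+12\,d(X,X')\log(e/s).$$

Take the infimum over $f$, then exchange $X$ and $X'$. The last assertion follows because weak convergence implies convergence for $d$, by Pólya's theorem. ∎

**Lemma 2.2** *One has $U(0)=\frac12$ and $U(X)<1$ for all $X$. If $X$ is not Gaussian, then $\Delta(X)>0$.*

*Proof.* If $\kappa=\mathrm Ef'(Z)=\mathrm E[Zf(Z)]$, then $\mathcal L(f,Z)\ge\kappa^2+(1-\kappa)^2\ge\frac12$, with equality for $f(y)=y/2$.

Let $Y=X+Z$, which has a smooth positive density $p_Y$. For $f(y)=t\max\{-1,\min(y,1)\}$ we have $\mathcal L(f,Y)\le1+t^2-(2t-t^2)\Pr(|Y|<1)$. This is less than 1 for small $t>0$.

Suppose now that $\Delta(X)=0$, and let $(f_n)$ be a minimizing sequence for $U_1(X)$. Then $\mathcal L(f_n,Y)\to U(X)$ and $\operatorname{var}f_n'(Y)\to0$. The $f_n$ are 1-Lipschitz and $\mathrm Ef_n(Y)^2$ is bounded, so $f_n(0)$ is bounded. Along a subsequence, $f_n(0)$ converges and $f_n'(Y)$ converges in mean square to a constant $\kappa$. Since $p_Y$ is locally bounded below, $f_n$ converges pointwise to an affine function $f$ of slope $\kappa$. By Fatou's lemma, $f$ attains $U(X)$.

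As $U(X)<1$, we have $\kappa>0$, so $Y$ has finite variance. Optimality among affine functions gives $f(y)=\kappa(y-m)$, with $m=\mathrm EY$ and $\kappa=1/(1+\operatorname{var}Y)\in(0,1)$. For every $a$ and all small $t$ of either sign, $f(y)+t(y-a)_+$ belongs to $\mathcal F$: its derivative is almost everywhere a mixture of the indicators of the line, a half line and the empty set. Differentiating in $t$ yields

$$\kappa\,\mathrm E[(Y-m)(Y-a)_+]=(1-\kappa)\Pr(Y>a).$$

Differentiating twice in $a$ gives $\kappa(a-m)p_Y(a)=-(1-\kappa)p_Y'(a)$. Thus $Y$ is Gaussian. Dividing characteristic functions shows that $X$ is Gaussian too. ∎

**Lemma 2.3** *If $X_1,\dots,X_K$ are independent and $\sum a_k^2=1$, then*

$$U\Big(\sum_k a_kX_k\Big)\ge\sum_k a_k^2U(X_k)+\sum_{j<k}a_j^2a_k^2\,[\Delta(X_j)+\Delta(X_k)]. \tag{4}$$

*If $X$ and $W$ are independent, then*

$$U(X+W)\ge U(X)+2^{-11}[1-U(X)]^4\,\tau^2(W). \tag{5}$$

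*Proof.* For (4), we may assume that no $a_k$ vanishes. Let $Y_k=X_k+Z_k$, with independent copies $Z_k$ of $Z$. Then $Y=\sum a_kY_k$ is distributed as $\sum a_kX_k+Z$. Given $f\in\mathcal F$ with $\mathrm Ef(Y)^2<\infty$, put

$$f_k(y)=a_k^{-1}\Big\{\mathrm Ef\Big(a_ky+\sum_{j\ne k}a_jY_j\Big)-\mathrm Ef(Y)\Big\}.$$

Then $f_k\in\mathcal F$ and $f_k'(Y_k)=\mathrm E[f'(Y)\mid Y_k]$. In particular, each $f_k'(Y_k)$ has mean $\kappa=\mathrm Ef'(Y)$. Centered functions of distinct $Y_k$ are orthogonal, so Bessel's inequality gives

$$\mathrm Ef(Y)^2\ge\sum_k a_k^2\,\mathrm Ef_k(Y_k)^2,\qquad \operatorname{var}f'(Y)\ge\sum_k\operatorname{var}f_k'(Y_k).$$

Now $\mathrm E[1-f'(Y)]^2=(1-\kappa)^2+\operatorname{var}f'(Y)$, and $a_k^{-2}-1\ge1-a_k^2$. Therefore

$$\mathcal L(f,Y)\ge\sum_k a_k^2\big\{\mathcal L(f_k,Y_k)+(a_k^{-2}-1)\operatorname{var}f_k'(Y_k)\big\}\ge\sum_k a_k^2\{U(X_k)+(1-a_k^2)\Delta(X_k)\}.$$

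This proves (4).

For (5), let $Y=X+Z$ and take $f\in\mathcal F$ with $\mathrm Ef(Y+W)^2<\infty$. Put $f_1(y)=\mathrm Ef(y+W)$ and $f_2(w)=\mathrm Ef(Y+w)$. By the inequalities of Bessel and Jensen,

$$\mathcal L(f,Y+W)\ge\mathcal L(f_1,Y)+\operatorname{var}f_2(W)\ge U(X)+\operatorname{var}f_2(W).$$

The function $f_2'$ takes values in $[0,1]$, and it is 1-Lipschitz because of the Gaussian smoothing. Hence

$$|f_2(w')-f_2(w)|\ge\int_0^{|w'-w|}[f_2'(w)-x]_+\,dx\ge\tfrac12f_2'(w)^2\min(1,|w'-w|).$$

Let $W'$ be an independent copy of $W$, and let $\kappa=\mathrm Ef'(Y+W)=\mathrm Ef_2'(W)$. Conditioning on $W$, we get

$$\operatorname{var}f_2(W)=\tfrac12\mathrm E[f_2(W')-f_2(W)]^2\ge\tfrac18\,\mathrm E[f_2'(W)^4]\,\tau^2(W)\ge\tfrac18\kappa^4\tau^2(W).$$

Put $\beta=1-U(X)$. If $\kappa\ge\beta/4$, this is the required bound. Otherwise $\mathcal L(f,Y+W)\ge(1-\kappa)^2\ge U(X)+\beta/2$, which is stronger. ∎

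### 2.3. Proof of Proposition 2.1

(i) The identity $Q(aX+b)=|a|Q(X)$ follows from a change of variable in (3) if $a\neq0$, and from $U(0)<\theta$ if $a=0$. On a tight family of distributions, $U(X/h)\to\frac12$ uniformly as $h\to\infty$. On such a family the supremum in (3) may thus be restricted to a common interval $[0,H]$, the value at $h=0$ being 0. By Lemma 2.1 and the boundedness of $U$, the function maximized is jointly continuous in $h$ and in the distribution of $X$. Hence the supremum is attained, finite and weakly continuous.

(ii) By (5), adding an independent variable cannot decrease $Q$. This proves (1) when one of its right hand terms vanishes. Now let $X_1,\dots,X_K$ be independent with $Q(X_k)>0$, and let $h_k>0$ attain the supremum (3) for $X_k$. Put $h^2=\sum h_k^2$ and apply (4) to the variables $X_k/h_k$, with $a_k=h_k/h$:

$$h^2\Big[U\Big(\frac1h\sum_kX_k\Big)-\theta\Big]\ge\sum_kQ^2(X_k)+\frac1{h^2}\sum_{j<k}h_j^2h_k^2\,[\Delta(X_j/h_j)+\Delta(X_k/h_k)]. \tag{6}$$

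The left side is at most $Q^2(\sum X_k)$, and Lemma 2.2 gives the strictness.

(iii) We use the fact that $\sup_m\Pr(|X-m|\le h)\to p$ as $h\to0$. It implies $\liminf_{h\to0}\tau^2(X/h)\ge1-p$. By (5), applied to the pair $0$ and $X/h$, we get $\liminf_{h\to0} U(X/h)\ge\frac12+2^{-15}(1-p)$.

For the other bound, let $F$ be the distribution function of $Y=X/h+Z$, and let $Y'$ be an independent copy of $Y$. If $\mathcal L(f,Y)\le1$, the random interval $I$ associated with $f$ satisfies

$$\mathrm E\int_IF(1-F)\,dy=\tfrac12\mathrm E|f(Y)-f(Y')|\le1 .$$

Fix $\xi,D>0$. For small $h$, no interval of length at most $D$ contains $Y$ with probability above $p+\xi$. If an interval has probability above $p+3\xi$, its part where $\xi\le F\le1-\xi$ is therefore longer than $D$, and the integral of $F(1-F)$ over it is at least $\xi^2D$. Markov's inequality gives $\mathrm Ef'(Y)\le p+3\xi+1/(\xi^2D)$. Since $\mathcal L(f,Y)\ge[1-\mathrm Ef'(Y)]^2$, we conclude that $\liminf_{h\to0}U(X/h)\ge(1-p)^2$.

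Under the stated condition on $\theta$, the bracket in (3) is thus positive for small $h$. ∎

## 3. CONTRAST FOR INSTANTANEOUS MIXTURES

### 3.1. The empirical contrast

Given $n$ observations, let $\hat{\mathcal C}(\mathbf B)$ be (2) with $Q$ evaluated at the empirical distribution of each output. This criterion is unchanged when the rows of $\mathbf B$ are rescaled. To measure the error, let $\mathbf G$ be $\mathbf{BA}$ with its rows scaled to unit length, and put

$$\operatorname{err}(\mathbf B)=\frac1K\min_{\boldsymbol\Pi}\|\mathbf G-\boldsymbol\Pi\|^2 .$$

The norm is the Frobenius norm and the minimum is over signed permutation matrices. This error penalizes both residual mixing and the repeated extraction of a source.

We say that the data form an *$\epsilon$-corrupted sample* if they are obtained from $n$ independent copies of $\mathbf{AS}$ by replacing at most $\epsilon n$ of them with arbitrary vectors. The replacement may depend on the whole sample.

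**Proposition 3.1** *Let $\mathcal S$ be a weakly compact set of non Gaussian distributions on which $Q>0$. There are constants $c,C>0$, depending only on $\mathcal S$ and $\theta$, with the following property.*

*Let $K\ge2$ and let $\mathbf A$ be invertible. Let the sources be independent with distributions in $\mathcal S$, except for at most one which is standard Gaussian. Let the data be an $\epsilon$-corrupted sample of size $n$, let $0<\delta<1$, and assume that*

$$\rho=\frac{K+\log(1/\delta)}n\le c,\qquad 0\le\epsilon\le c .$$

*Then, with probability at least $1-\delta$, the minimum of $\hat{\mathcal C}$ is finite and attained, and for all $\zeta\ge0$, every $\mathbf B$ with $\hat{\mathcal C}(\mathbf B)\le\min\hat{\mathcal C}+K\zeta$ satisfies*

$$\operatorname{err}(\mathbf B)\le C\,[\rho\log^3(1/\rho)+\epsilon\log(1/\epsilon)+\zeta]. \tag{7}$$

The term in $\epsilon$ is zero when $\epsilon=0$. The assumption concerns only the shapes of the source distributions, since their scales can be absorbed in $\mathbf A$ and their locations do not affect $\hat{\mathcal C}$. The order $K/n$ is the parametric one: for smooth sources, the Cramér–Rao bound for each off-diagonal element of $\mathbf G$ is of order $1/n$ [16]. See [10] for a minimax bound of the same order.

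**Examples**

- 1: For any $\theta$, one may take for $\mathcal S$ any finite set of atomless non Gaussian distributions. They may be singular, have no logarithmic moment, or share any finite number of moments with a Gaussian distribution.
- 2: For any $\theta$, one may take the standard symmetric stable distributions with index in a compact subinterval of $(0,2)$. Prewhitening by the covariance matrix is not defined for such sources.
- 3: Any weakly compact set of non Gaussian distributions, including discrete and sparse ones, is allowed if $\theta$ is close enough to $\frac12$. Indeed the mass of the largest atom is upper semicontinuous, hence bounded away from 1 on such a set.

The constant $\theta$ can also be chosen from the data. Let $\hat p$ be the largest fraction of the observations lying in one affine hyperplane. Put $\hat\theta=\frac12+2^{-j}$, where $j$ is the smallest integer with $2^{-j}\le2^{-16}(1-\hat p)$. If $\hat p=1$, choose $\hat\theta$ arbitrarily.

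**Proposition 3.2** *Let $\mathcal S$ be any finite set of non Gaussian distributions. Then Proposition 3.1 holds for the contrast computed with $\theta=\hat\theta$, with no positivity assumption and with constants depending only on $\mathcal S$.*

In the proofs, $C,c_1,c_2$ denote positive constants depending only on $\mathcal S$ and $\theta$, and $C$ may change from line to line. The constant $c$ is taken as small as needed.

### 3.2. A deviation bound

Let $P$ be the distribution of $\mathbf S$. Let $\hat P$ be the empirical distribution of the data multiplied by $\mathbf A^{-1}$, and let $\hat{\mathbf S}$ be a random vector with distribution $\hat P$. We write $PF$ for $\int F\,dP$ and put $r=\rho\log(1/\rho)$. Let $\mathcal H$ be the class of functions $\Phi\circ l_1-\Phi\circ l_2$, with $l_1,l_2$ affine on $\mathbb R^K$.

**Lemma 3.1** *With probability at least $1-\delta$,*

$$|\hat PF-PF|\le C\big[\sqrt{r\,PF^2}+r+\epsilon\big]\quad\text{for all }F\in\mathcal H. \tag{8}$$

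*Proof.* The corruption changes $\hat PF$ by at most $2\epsilon$, so we may assume $\epsilon=0$. The functions $\Phi\circ l$ form a VC-subgraph class of index at most $K+3$. Hence, under every probability measure, the $L^2$ covering numbers of $\mathcal H$ at radius $t\le 1$ are at most $(a/t)^{bK}$, with absolute constants $a\ge e$ and $b\geq1$ [17, Section 2.6].

For such a class, bounded by 1, the maximal inequality [18, Corollary 5.1] and the concentration inequality [19] give the following. For $0<\sigma\le1$ and $x>0$, with probability at least $1-e^{-x}$,

$$\sup_{F\in\mathcal H,\ PF^2\le\sigma^2}|\hat PF-PF|\le C(\sigma\sqrt u+u),\qquad u=\frac{K\log(a/\sigma)+x}{n}.$$

Apply this with $\sigma=2^{-j}$ and $x=\log(1/\delta)+j+1$, for $j$ from 0 to the first index with $4^{-j}\le\rho$. In each case $u\le Cr$, and the failure probabilities sum to less than $\delta$. Every $F\in\mathcal H$ is covered by one of these values of $\sigma$ with $\sigma\le2\sqrt{PF^2}+\sqrt\rho$. This gives (8). ∎

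From now on the data are fixed and satisfy (8). This event does not depend on $\theta$.

### 3.3. Superadditivity on the sample

The components of $\hat{\mathbf S}$ are not independent. The next lemma shows that they nevertheless satisfy a strict form of (1), up to a small error. Put $q_k=Q(S_k)$ and $\hat q_k=Q(\hat S_k)$. For a unit vector $\mathbf g$, let $\nu(\mathbf g)=1-\max_kg_k^2$.

**Lemma 3.2** *There are positive constants $h_0,H,\gamma$, depending only on $\mathcal S$ and $\theta$, such that $h_0\le\hat q_k\le H$ for all $k$, and for every unit vector $\mathbf g$,*

$$Q^2(\mathbf g^{\mathrm T}\hat{\mathbf S})\ge\sum_kg_k^2\hat q_k^2+\gamma\,\nu(\mathbf g)-\eta,\qquad \eta=C[\rho\log^3(1/\rho)+\epsilon\log(1/\epsilon)]. \tag{9}$$

*Proof.* **Step 1: constants.** Let $\mathcal S'$ be $\mathcal S$ together with the standard Gaussian distribution. Let $q_0>0$ be the minimum of $Q$ on $\mathcal S'$, and put $h_0=\min(1,q_0/2)$. By tightness there is $H\ge1$ such that $U(S/h)\le(\frac12+\theta)/2$ on $\mathcal S'$ for $h\ge H$. By compactness and Lemmas 2.1 and 2.2, there are $\Delta_0,\beta_0>0$ such that, for $h_0\le h\le H$,

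$$\Delta(S/h)\ge2\Delta_0\ \text{ on }\mathcal S,\qquad 1-U(S/h)\ge2\beta_0\ \text{ on }\mathcal S'.$$

Put $\gamma=\Delta_0h_0^4/(8H^2)$.

By (8), $d(\hat S_k/h,S_k/h)\le C(\sqrt r+\epsilon)$ for all $k$ and $h$. By Lemma 2.1, the values of $U$ and $\Delta$ at $\hat S_k/h$ and at $S_k/h$ are thus uniformly as close as we wish, provided that $c$ is small. In particular, the supremum (3) for $\hat S_k$ may be restricted to $h\le H$, and we may assume that

$$|\hat q_k^2-q_k^2|\le\gamma,\qquad \hat q_k\ge q_0/2 .$$

Let $h_k$ and $\hat h_k$ attain this supremum for $S_k$ and $\hat S_k$. Since $Q\le h$ at a maximizer, the numbers $q_k,\hat q_k,h_k,\hat h_k$ all lie in $[h_0,H]$. We may also assume that $1-U(\hat S_k/\hat h_k)\ge\beta_0$ for all $k$, and that $\Delta(\hat S_k/\hat h_k)\ge\Delta_0$ for every non Gaussian source.

**Step 2: comparison with an independent sum.** Number the sources so that $g_1^2$ is largest, and write $\nu=1-g_1^2$. Let $W$ have the *true* distribution $P_W$ of $\sum_{k\ge2}g_kS_k$ and be independent of $\hat S_1$. Put

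$$X^*=g_1\hat S_1+W,\qquad \tau=\tau(W).$$

For real $y$ and $h\in[h_0/2,H]$, consider the members of $\mathcal H$ given by

$$F_w(\mathbf s)=\Phi\big(y-\mathbf g^{\mathrm T}\mathbf s/h\big)-\Phi\big(y-(g_1s_1+w)/h\big).$$

The distribution functions of $\mathbf g^{\mathrm T}\hat{\mathbf S}/h+Z$ and $X^*/h+Z$ differ at $y$ by $\int\hat PF_w\,P_W(dw)$. Since the true sources are independent, $\int PF_w\,P_W(dw)=0$. Moreover, with $W'$ an independent copy of $W$,

$$\int PF_w^2\,P_W(dw)\le\mathrm E\min\{1,(W-W')^2/h^2\}\le4\tau^2(W/h)\le C\tau^2 .$$

Hence (8) and the Schwarz inequality give

$$d(\mathbf g^{\mathrm T}\hat{\mathbf S}/h,\,X^*/h)\le C(\tau\sqrt r+r+\epsilon).$$

Apply Lemma 2.1 with $s=r+\epsilon$, and put $\Lambda=\log(e/s)$. For all $h\in[h_0/2,H]$ we obtain

$$Q^2(\mathbf g^{\mathrm T}\hat{\mathbf S})\ge h^2[U(X^*/h)-\theta]-R,\qquad R=C\Lambda(\tau\sqrt r+r+\epsilon). \tag{10}$$

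**Step 3: a first choice of $h$.** Take $h^2=g_1^2\hat h_1^2+\sum_{k\ge2}g_k^2h_k^2$ and apply (6) to the non zero summands of $X^*$. Every pair of sources contains a non Gaussian one, and

$$\sum_{j<k}g_j^2g_k^2=\tfrac12\Big(1-\sum_kg_k^4\Big)\ge\nu/2 .$$

The remainder in (6) is therefore at least $4\gamma\nu$. Replacing $q_k^2$ by $\hat q_k^2$ for $k\ge2$ costs at most $\gamma\nu$. Thus (10) gives

$$Q^2(\mathbf g^{\mathrm T}\hat{\mathbf S})\ge\sum_kg_k^2\hat q_k^2+3\gamma\nu-R. \tag{11}$$

Since $\tau\le1$, we have $R\le\gamma$ for small $c$. This proves (9) when $\nu\ge\frac12$.

**Step 4: a second choice of $h$.** Let $\nu<\frac12$. For heavy tailed sources $\tau^2$ can be much larger than $\nu$, so (11) alone does not suffice. Take $h=|g_1|\hat h_1$, which lies in $[h_0/2,H]$. Then $X^*/h=\pm\hat S_1/\hat h_1+W/h$ and $\tau(W/h)\ge\tau/H$. By (5) and (10),

$$Q^2(\mathbf g^{\mathrm T}\hat{\mathbf S})\ge g_1^2\hat q_1^2+c_1\tau^2-R\ge\sum_kg_k^2\hat q_k^2-H^2\nu+c_1\tau^2-R. \tag{12}$$

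Average (11) and (12) with weights $1-t$ and $t=2\gamma/(3\gamma+H^2)$. This gives

$$Q^2(\mathbf g^{\mathrm T}\hat{\mathbf S})\ge\sum_kg_k^2\hat q_k^2+\gamma\nu-(R-tc_1\tau^2).$$

Maximizing over $\tau$ shows that $R-tc_1\tau^2\le C(\Lambda^2r+\Lambda\epsilon)$. Since $\Lambda\le\log(e/\rho)$ and $\Lambda\le\log(e/\epsilon)$, inequality (9) follows. ∎

### 3.4. Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Take $c$ so small that $\eta\le h_0^2/2$. By (9), the continuous function $Q(\mathbf g^{\mathrm T}\hat{\mathbf S})$ is bounded away from zero on the unit sphere. Hence $\hat{\mathcal C}$ tends to infinity as $\det\mathbf G\to0$, and it attains a finite minimum.

Let $\mathbf g_i^{\mathrm T}$ be the rows of $\mathbf G$, let $\nu_i=\nu(\mathbf g_i)$, and let $\mathbf D=\operatorname{diag}(\hat q_k)$. The assumption on $\mathbf B$ gives

$$2K\zeta\ge2[\hat{\mathcal C}(\mathbf B)-\hat{\mathcal C}(\mathbf A^{-1})]=\sum_i\log Q^2(\mathbf g_i^{\mathrm T}\hat{\mathbf S})-2\log|\det\mathbf{GD}| .$$

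As $h_0\le\|\mathbf{Dg}_i\|\le H$, inequality (9) implies

$$\log Q^2(\mathbf g_i^{\mathrm T}\hat{\mathbf S})\ge\log\|\mathbf{Dg}_i\|^2+c_2\nu_i-C\eta .$$

Let $\mathbf M$ be $\mathbf{GD}$ with its rows scaled to unit length. Combining the last two inequalities,

$$c_2\sum_i\nu_i-2\log|\det\mathbf M|\le CK(\eta+\zeta).$$

The singular values $\sigma_j$ of $\mathbf M$ satisfy $\sum\sigma_j^2=K$. If $\mathbf O$ is the orthogonal polar factor of $\mathbf M$, then

$$-2\log|\det\mathbf M|=\sum_j(\sigma_j^2-1-2\log\sigma_j)\ge\sum_j(\sigma_j-1)^2=\|\mathbf M-\mathbf O\|^2 .$$

Thus $\sum\nu_i$ and $\|\mathbf M-\mathbf O\|^2$ are both at most $CK(\eta+\zeta)$.

Let $\boldsymbol\Pi_0$ be the matrix whose $i$-th row is a signed coordinate vector nearest to $\mathbf g_i$. Then

$$\|\mathbf G-\boldsymbol\Pi_0\|^2\le2\sum_i\nu_i,\qquad \|\mathbf M-\boldsymbol\Pi_0\|^2\le2(H/h_0)^2\sum_i\nu_i .$$

Let $N$ be the number of zero columns of $\boldsymbol\Pi_0$. The columns of $\mathbf O$ have unit length, so $N\le\|\mathbf O-\boldsymbol\Pi_0\|^2\le CK(\eta+\zeta)$. Changing $N$ rows turns $\boldsymbol\Pi_0$ into a signed permutation matrix $\boldsymbol\Pi$, with $\|\boldsymbol\Pi-\boldsymbol\Pi_0\|^2=2N$. The triangle inequality now gives (7). ∎

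*Proof of Proposition 3.2.* Let $p$ be the largest mass of an atom of any of the $K$ sources. It is at most some $p^*<1$ depending only on $\mathcal S$. By conditioning on all sources but one, $p$ is also the largest $P$-probability of an affine hyperplane.

The indicator of the hyperplane $\{l=0\}$ is the pointwise limit of $\Phi(t^2l+t)-\Phi(t^2l-t)$ as $t\to\infty$. So (8) gives $|\hat p-p|\le C(\sqrt r+\epsilon)\le(1-p)/2$ for small $c$. Consequently

$$2^{-18}(1-p^*)<\hat\theta-\tfrac12<2^{-15}(1-p).$$

By Proposition 2.1 (iii), the upper bound makes $Q$ positive at every source. The lower bound leaves finitely many possible values for $\hat\theta$. For each of them, apply the above arguments to the subset of $\mathcal S$ on which $Q>0$, and keep the worst constants. ∎

## 4. CONTRAST FOR CONVOLUTIVE MIXTURES

The same functional can be used for separation-deconvolution. Let $e_1(\cdot),\dots,e_K(\cdot)$, with $K\geq1$, be independent sequences of independent identically distributed variables. Write $\mathbf B(\lambda)=\sum_l\mathbf B_le^{il\lambda}$ for the transfer function of a filter, and $\star$ for convolution.

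Let $\mathbf B^0$ be a filter supported on the lags $|l|\le m$, with $\det\mathbf B^0(\lambda)\ne0$ for all $\lambda$. Its inverse $\mathbf A$ need not be causal. The coefficients of $\mathbf A$ decay geometrically, so if $\mathrm E\log(1+|e_k(0)|)<\infty$ for all $k$, the series $\mathbf X=\mathbf A\star\mathbf e$ converges absolutely almost surely. It defines a stationary ergodic process.

For $\mathbf Y=\mathbf B\star\mathbf X$, the contrast of [2, Proposition 3.1] is

$$\mathcal C(\mathbf B)=\sum_{k=1}^K\log Q[Y_k(0)]-\int_0^{2\pi}\log|\det\mathbf B(\lambda)|\,\frac{d\lambda}{2\pi}.$$

Let $\hat{\mathcal C}_n$ be its version based on the empirical distributions of $Y_k(1),\dots,Y_k(n)$. Let $\mathcal B$ be the compact set of filters supported on $|l|\le m$ whose rows have coefficients of unit Euclidean norm.

**Proposition 4.1** *In the above model, assume that each $e_k(0)$ is non Gaussian, has a logarithmic moment and satisfies $Q[e_k(0)]>0$. Then almost surely $\hat{\mathcal C}_n$ has a minimizer in $\mathcal B$ for all large $n$, and every limit point of such minimizers recovers $e_1(\cdot),\dots,e_K(\cdot)$ up to a permutation, scalings and time shifts.*

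*Proof.* Put $\mathbf G=\mathbf B\star\mathbf A$ and $q_k=Q[e_k(0)]$. Splitting the series for $Y_i(0)$ into finitely many terms and an independent remainder, we get from (1) that

$$Q^2[Y_i(0)]\ge\sum_{k,l}(\mathbf G_l)_{ik}^2\,q_k^2>0 .$$

If two coefficients of the row are non zero, grouping these two terms first shows that the first inequality is strict. On the other hand, the inequalities of Hadamard and Jensen and the Parseval identity give

$$\int_0^{2\pi}\log|\det\mathbf G(\lambda)|\,\frac{d\lambda}{2\pi}+\sum_k\log q_k\le\frac12\sum_i\log\sum_{k,l}(\mathbf G_l)_{ik}^2\,q_k^2 .$$

Thus $\mathcal C(\mathbf B)\ge\mathcal C(\mathbf B^0)$, and this value is attained in $\mathcal B$ by rescaling the rows of $\mathbf B^0$. Equality requires each row of $\mathbf G$ to have a single non zero coefficient. These coefficients belong to distinct sources, since otherwise $\det\mathbf G(\lambda)$ would vanish identically.

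By the ergodic theorem, the empirical distribution of the blocks $[\mathbf X(t-m),\dots,\mathbf X(t+m)]$ converges weakly almost surely. For any convergent sequence of filter rows, the empirical distributions of the outputs then converge weakly to the distribution of the limiting output. By Proposition 2.1 (i) and compactness, the empirical values of $\log Q[Y_k(0)]$ converge uniformly on $\mathcal B$. The determinant term does not involve the data and, with its minus sign, is lower semicontinuous by Fatou's lemma. Hence minimizers of $\hat{\mathcal C}_n$ exist for large $n$, and their limit points minimize $\mathcal C$. ∎
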